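# Optimal coupling values for optomechanical entanglement from polynomial interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the fixed-time creation of a two-mode squeezed state from the vacuum in a lossless, linearized optomechanical system, driven on the blue sideband with a coupling bounded by $|g(t)|\le G$. Stefanatos showed that a coupling which maximizes the entanglement takes only the values $\pm G$ and $0$, the last one on a single plane in state space. We give an elementary proof, valid almost everywhere for all measurable controls, which uses neither costates nor Pontryagin's principle. Off that plane, the width of the wave function can be varied freely and the coupling recovered from it. If the bound is not saturated, replacing a short piece of the width by a polynomial therefore yields more entanglement. The switching-function form of the result follows from Pontryagin's principle and two applications of Rolle's theorem.

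## 1. Introduction

Radiation pressure couples the light in a cavity to the vibrations of a mirror, and this coupling can entangle the two [1]. Early proposals produced the entanglement in a steady state [2]. Pulsed schemes, which do not need such a state to be stable, were introduced in [3] and realized in [4].

Stefanatos [5] asked how a bounded coupling should be modulated in order to create the largest two-mode squeezing in a given time. He reduced the question to a control problem in hyperbolic space $H^3$. His main result is that the optimal coupling equals one of its bounds, except on singular arcs, where it vanishes and the state lies in a certain plane. The proof invokes Pontryagin's principle, derives three costate equations, differentiates the switching function twice along the six state and costate equations, and evaluates a $3\times3$ determinant. Related control problems have since been studied for polaritons [6] and for mechanical squeezing [7], but we know of no other proof of this result.

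Here we prove it with Taylor's formula and one interpolating polynomial. The observation which makes this possible is that the width of the wave function obeys an Ermakov equation, whose angular momentum is changed by the coupling. Wherever this angular momentum is nonzero, the equation can be solved for the coupling. The plane of [5] is the set where it vanishes.

The ingredients have a long history. The Ermakov equation is standard for time-dependent oscillators [8], and has been used for their optimal control [9] and for the entanglement of two oscillators with a constant coupling [10]. Choosing a polynomial width and reading off the control is the inverse engineering method of Chen *et al* [11]; see [12] for coupled oscillators. In control theory such a variable is called a flat output [13], and flatness has replaced Hamiltonian arguments in other optimization problems [14]. Our treatment of the switching function follows the usual pattern of bang-bang theorems [15]. What we add is the flat output of the present system and the short proof that it permits.

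The article has the following structure. Section 2 derives the equations of motion, and section 3 states the control problem and the theorem. Section 4 contains the proof and its switching-function form. Section 5 discusses pulse sequences and short durations, and section 6 concludes.

## 2. The entangled state and its Gaussian evolution

We measure time in units of the inverse mechanical frequency and neglect losses. On the blue sideband the Hamiltonian is

$$
\begin{aligned}
H&=-\hat a^+\hat a+\hat b^+\hat b+g(t)(\hat a^++\hat a)(\hat b^++\hat b)\\
&=\tfrac12(\partial_{X_a}^2-\partial_{X_b}^2)+\tfrac12(X_b^2-X_a^2)+2g(t)X_aX_b,
\end{aligned}\tag{1}
$$

where $X_a,X_b$ are the position quadratures of the optical and mechanical modes. The system starts in the vacuum, and the targets considered in [5] are

$$
|\psi_r\rangle=\frac1{\cosh r}\sum_{n=0}^\infty(-i\tanh r)^n|n\rangle_a|n\rangle_b. \tag{2}
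$$

Their entanglement entropy is $(1+N)\ln(1+N)-N\ln N$ with $N=\sinh^2r$. It increases with $r\ge0$, so the aim is to maximize $r$.

Consider the normalized Gaussian

$$
\psi=\frac{1}{\sqrt\pi\,y}\exp\left(-\frac{\bar\alpha X_a^2+\alpha X_b^2}{2}+i\beta X_aX_b\right),\qquad
\alpha=\frac1{y^2}-\frac{ip}{y},\quad \beta=\frac q{y^2}, \tag{3}
$$

with $q,p$ real and width $y>0$. In $i\partial_t\psi=H\psi$, the coefficients of $1$, $X_aX_b$ and $X_b^2$ give

$$
\dot y=p,\qquad -\dot\beta=2\beta p/y+2g,\qquad i\dot\alpha=\alpha^2+\beta^2-1,
$$

and the coefficient of $X_a^2$ gives the conjugate of the last equation. These conditions amount to $p=\dot y$ and

$$
\dot q=-2g\,y^2,\qquad \ddot y+y=\frac{1+q^2}{y^3}. \tag{4}
$$

The second equation is the Ermakov equation, the radial equation of a planar oscillator, with an extra centrifugal term due to an angular momentum $q$.

To locate the targets we use Mehler's formula for the normalized Hermite functions $u_n$,

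$$
\sum_{n=0}^\infty \zeta^nu_n(X)u_n(X')=\frac{1}{\sqrt{\pi(1-\zeta^2)}}\exp\frac{4\zeta XX'-(1+\zeta^2)(X^2+X'^2)}{2(1-\zeta^2)},\qquad|\zeta|<1.
$$

With $\zeta=-i\tanh r$ it shows that (2) is the Gaussian (3) with $q=-\sinh2r$, $y^2=\cosh2r$ and $p=0$. The vacuum is the case $r=0$.

## 3. Entanglement creation as a control problem

The variables of [5] are obtained by setting

$$
Q_1=q,\qquad Q_2=yp,\qquad J_0-Q_3=y^2,\qquad J_0+Q_3=p^2+\frac{1+q^2}{y^2}. \tag{5}
$$

This is a diffeomorphism from the half-space $y>0$ onto

$$
H^3=\{x=(Q_1,Q_2,Q_3,J_0):\ J_0^2-Q_1^2-Q_2^2-Q_3^2=1,\ J_0>0\},
$$

with inverse $q=Q_1$, $y=\sqrt{J_0-Q_3}$, $p=Q_2/y$. By (4), the four quantities in (5) have derivatives $-2gy^2$, $2Q_3$, $2Q_2$ and $-2Q_2-4gQ_1$. Thus (4) is equivalent on $H^3$ to the system studied in [5],

$$
\dot Q_1=-2g(J_0-Q_3),\quad \dot Q_2=2Q_3,\quad \dot Q_3=-2gQ_1-2Q_2,\quad \dot J_0=-2gQ_1. \tag{6}
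$$

This system is linear and conserves $J_0^2-Q_1^2-Q_2^2-Q_3^2$. Hence, for bounded measurable $g$, a solution through a point of $H^3$ extends forward and backward in time and stays in $H^3$. The target (2) corresponds to

$$
\xi_r=(-\sinh2r,\,0,\,0,\,\cosh2r).
$$

Fix $G>0$ and $T>0$. A control is *admissible* if it is a measurable function $g:[0,T]\to[-G,G]$. An admissible control is *optimal* if it steers $x(0)=\xi_0$ to $x(T)=\xi_r$ with the largest possible $r$. Equivalently, it minimizes $Q_1(T)$ subject to $Q_2(T)=Q_3(T)=0$. The result of [5], stated for all measurable controls, is the following.

**Theorem.** *Every optimal control satisfies, for almost every $t\in[0,T]$,*

$$
g(t)=\begin{cases}\pm G,& Q_1(t)\ne0,\\ 0,& Q_1(t)=0.\end{cases} \tag{7}
$$

*On any time interval spent in the plane $Q_1=0$, the motion is a rotation about the $Q_1$-axis.*

## 4. Analysis of the optimal coupling

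We first solve (4) for the control. Fix a sign $\sigma=\pm1$, and let $z(t)>0$ be any smooth function with $z^3(\ddot z+z)>1$. Put

$$
q_z=\sigma\sqrt{z^3(\ddot z+z)-1},\qquad g_z=-\frac{\dot q_z}{2z^2}. \tag{8}
$$

Then $(q,y)=(q_z,z)$ solves (4) with control $g_z$. By the chain rule, $g_z$ is a continuous function of $(z,\dot z,\ddot z,\dddot z)$.

**Proof of the theorem.** Almost every $\tau\in(0,T)$ is *regular*, meaning that $\dot q(\tau)$ exists and equals $-2g(\tau)y(\tau)^2$. A regular time with $q=0$ and $g\ne0$ is an isolated zero of $q$, and there are at most countably many of these. This proves the second line of (7). With $g=0$, system (6) reduces to the rotation $\dot Q_2=2Q_3$, $\dot Q_3=-2Q_2$.

For the first line, let the optimal trajectory $x$ end at $\xi_r$, and suppose that $q(\tau)\ne0$ and $|g(\tau)|<G$ at a regular time $\tau$. We show that $\xi_{r+h^4}$ can be reached for small $h>0$, which is a contradiction.

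By (4), $y$ is $C^2$ and $\ddot y$ is differentiable at $\tau$, so $y$ has a cubic Taylor polynomial $P$ at $\tau$. Take $\sigma=\operatorname{sgn}q(\tau)$. Formulas (8), applied to $P$ at the time $\tau$, then return $q(\tau)$ and $g(\tau)$.

Run the same control $g$ backward from the better target $\xi_{r+h^4}$ at time $T$. Call the resulting trajectory $x_h$ and its width $y_h$. Since (6) is linear, $x_h-x=O(h^4)$ uniformly on $[0,T]$. Since $y,\dot y,\ddot y$ are smooth functions of the state, they also change by $O(h^4)$. Taylor's formula therefore gives

$$
e_k:=y_h^{(k)}(\tau+h)-P^{(k)}(\tau+h)=o(h^{3-k}),\qquad k=0,1,2. \tag{9}
$$

Now join $y$ to $y_h$ on $[\tau,\tau+h]$ by the Hermite interpolant

$$
z(t)=P(t)+\sum_{k=0}^2h^ke_k\,\varphi_k\!\left(\frac{t-\tau}{h}\right), \tag{10}
$$

where

$$
\varphi_0=10s^3-15s^4+6s^5,\qquad \varphi_1=-4s^3+7s^4-3s^5,\qquad \varphi_2=\tfrac12s^3(1-s)^2.
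$$

These satisfy $\varphi_k^{(j)}(0)=0$ and $\varphi_k^{(j)}(1)=\delta_{jk}$ for $j=0,1,2$. Hence $z$ agrees, together with its first two derivatives, with $y$ at $\tau$ and with $y_h$ at $\tau+h$.

By (9), the $j$th derivative of the sum in (10) is uniformly $o(h^{3-j})$ for $j=0,1,2,3$. So, as $h\to0$, the vector $(z,\dot z,\ddot z,\dddot z)$ tends to $(P,\dot P,\ddot P,\dddot P)(\tau)$ uniformly on $[\tau,\tau+h]$. For small $h$, formulas (8) thus apply to $z$, and $g_z$ is uniformly close to $g(\tau)$. In particular, $|g_z|<G$.

For small $h$, the $Q_1$-coordinates of $x(\tau)$ and $x_h(\tau+h)$ both have sign $\sigma$. By (4), this sign and the values of the width and its first two derivatives determine the state. Therefore $g_z$ steers $x(\tau)$ to $x_h(\tau+h)$. The control equal to $g_z$ on $[\tau,\tau+h]$ and to $g$ elsewhere is admissible, and it steers $\xi_0$ to $\xi_{r+h^4}$ in time $T$. This contradicts optimality. ∎

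The proof of the theorem is complete. In [5] the result is also expressed through a switching function, whose sign selects between $G$ and $-G$. To recover that form we introduce costates $\mu_1,\mu_2,\mu_3$ for the coordinates $q,y,p$, and the control Hamiltonian

$$
H_c=2g\Phi+\mu_2p+\mu_3\left(\frac{1+q^2}{y^3}-y\right),\qquad \Phi=-y^2\mu_1. \tag{11}
$$

Pontryagin's principle [16] states that, along an optimal trajectory, the linear system $\dot\mu=-\partial H_c/\partial(q,y,p)$ has a nowhere vanishing, absolutely continuous solution for which $g(t)$ minimizes $H_c$ over $[-G,G]$ at almost every $t$.

Costates transform as covectors under (5). If $\lambda_1,\lambda_2,\lambda_3$ are those of $Q_1,Q_2,Q_3$, then $\mu_1=\lambda_1+\lambda_3q/y^2$. Thus $\Phi=-\lambda_1(J_0-Q_3)-\lambda_3Q_1$, which is the switching function of [5].

**Proposition.** *For an optimal control and any such costate, every zero of $\Phi$ at which $Q_1\neq0$ is isolated. In particular, $Q_1=0$ on every singular arc, that is, on every interval of positive length where $\Phi=0$. For almost every $t$,*

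$$
g(t)=\begin{cases}G,&\Phi<0,\\ 0,&\Phi=0,\\ -G,&\Phi>0.\end{cases} \tag{12}
$$

**Proof.** Two of the costate equations are

$$
\dot\mu_1=-\frac{2q}{y^3}\,\mu_3,\qquad \dot\mu_3=-\mu_2, \tag{13}
$$

so $\mu_1$ and $\mu_3$ are $C^1$. Suppose that zeros of $\mu_1$ accumulate at a time $\tau$ with $q(\tau)\ne0$. By Rolle's theorem, so do zeros of $\mu_3$, and then zeros of $\mu_2$. By continuity $\mu(\tau)=0$, which is impossible.

Hence $\Phi=0$ implies $q=0$ outside a countable set, and we saw that $g=0$ almost everywhere on $\{q=0\}$. The other two lines of (12) express the minimization of (11). ∎

## 5. Examples and discussion

The restrictions on pulse sequences noted in [5] follow from the theorem by the arguments given there, which we recall. Let $r>0$, and suppose that an optimal control consists of finitely many constant pieces. Pieces with $g=\pm G$ are called bangs, and pieces with $g=0$ lie in the plane $Q_1=0$. An initial piece with $g=0$ leaves the system in the vacuum, so we disregard it.

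During the first bang, $Q_1$ moves strictly away from zero, so a piece with $g=0$ cannot follow. Nor can this bang last until $T$. Indeed, for constant $g$ the velocity $\dot x$ also solves (6), so $\dot Q_1^2+\dot Q_2^2+\dot Q_3^2-\dot J_0^2$ is conserved. But this quantity equals $4G^2$ at $\xi_0$ and $4G^2\cosh^22r$ at $\xi_r$. The sequence therefore begins with two opposite bangs. It ends with a bang, because $Q_1(T)\ne0$. Consequently, no sequence with a singular arc is shorter than bang-bang-singular-bang, the pattern seen in most of the simulations of [5].

We have not imposed the normalization $\lambda_1(T)=1$ used in [5], and short durations show why it should be avoided. By (6), the function $w=J_0-Q_3-1$ satisfies $\dot w=2Q_2$ and $\ddot w+4w=4(J_0-1)$, with $w(0)=\dot w(0)=0$. Hence

$$
Q_2(T)=2\int_0^T\cos\big(2(T-t)\big)\,\big(J_0(t)-1\big)\,dt. \tag{14}
$$

On $H^3$ we have $J_0\ge1$, with equality only at the vacuum. If $T\le\pi/4$, the condition $Q_2(T)=0$ therefore forces the system to remain in the vacuum, however large $G$ is. The optimal control is then $g=0$. Along it $\Phi=-\lambda_1$, and (12) gives $\lambda_1\equiv0$. The theorem and the proposition cover this case as well.

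## 6. Conclusion

We have determined the allowed values of the optimal coupling for entangling a lossless, linearized, blue-detuned optomechanical system from the vacuum. In terms of the width of the wave function, the dynamics in $H^3$ is an Ermakov equation which can be solved for the coupling whenever $Q_1\ne0$. A polynomial interpolation then turns any unused coupling strength into additional squeezing. As in [5], the argument does not determine the switching times, which depend on $G$ and $T$.
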